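\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,latexsym}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\E}{\mathcal{I}}
\newcommand{\Y}{\mathcal{O}}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\alw}{\square}
\newcommand{\res}{\!\upharpoonright\!}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\TM}{\mathcal{T}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\req}{\mathit{req}}
\newcommand{\go}{\mathit{go}}
\newcommand{\flag}{\mathit{flag}}

\begin{document}

\begin{frontmatter}

\title{The Asymptotic Memory Cost of Separating Independent Variable Sets in Reactive Systems Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

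\begin{abstract}
Decomposition algorithms for reactive synthesis split the system variables of a linear temporal logic specification into independent sets, so that each set can be given its own controller. This preserves realisability, but the separate controllers may use more memory than a joint one. We study this loss for conjunctions of $n$ copies of one formula.

We prove that it is undecidable whether separate synthesis yields a controller with the fewest states for every $n$, even for safety formulae whose copies have no variable in common. For such formulae, the optimal number of memory bits per copy, in the limit of many copies, cannot be approximated within any additive constant. If the copies share a single environment variable, it cannot be approximated within any constant factor. The proof extracts a finite action of a free group from an arbitrary small controller. It relies on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick, and on the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao.
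\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Reactive synthesis turns a specification in Linear Temporal Logic (\ltl) \citep{P77} into a finite-state controller that meets it in every environment. The problem is 2EXPTIME-complete~\citep{PR89}, so tools try to divide a specification before solving it. The cleanest division is into \emph{independent} sets of system variables~\citep{I18,FGP21}. Each set receives its own controller, and the controllers run side by side. \citet{OHB23} show that the minimal independent sets can be found with polynomially many calls to a model checker.

Their paper closes by observing that independence is defined on traces, whereas synthesis is concerned with strategies. We follow this observation to the machines that implement the strategies. If variable sets are independent, does it cost anything to implement them independently? Sometimes it does, since a joint controller can need fewer memory bits than the best separate controllers together (Example~\ref{ex:veto}). One would therefore like to complement a decomposition algorithm with a test for whether the decomposition is harmless, or with an estimate of its cost.

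In this paper, we show that neither exists in general, already for the conjunctions of $n$ copies of a single formula. For each fixed $n$ a smallest controller can be found by exhaustive search, so the question concerns all $n$ at once. We prove the following for safety formulae whose copies are exactly the minimal independent sets of the conjunction.
\begin{itemize}
\item It is undecidable whether running $n$ smallest controllers in parallel gives a smallest controller for every $n$, even if the copies share no variable at all.
\item In the same setting, no algorithm approximates the optimal asymptotic number of memory bits per copy within any additive constant.
\item If the copies share one environment variable, then for every $K\geq 2$ no algorithm distinguishes formulae for which separate synthesis is exactly optimal from formulae for which it asymptotically uses at least $K$ times the necessary number of bits.
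\end{itemize}

The proof is based on a game in which each copy maintains Boolean functions on a finite graph. Copies can share their memory if their graphs fit together into one finite action of a free group. The main work is the converse: any sufficiently large saving, however the controller encodes its state, produces such an action up to a small error. Section~\ref{sec:game} introduces the game, Section~\ref{sec:structure} proves this converse, and Section~\ref{sec:formula} translates the game into \ltl\ and removes its last shared variable.

\subsection*{Related Work}

The decomposition methods of \citet{I18}, \citet{FGP21} and \citet{OHB23} are the starting point of this paper. Their guarantees concern the correctness and the granularity of a decomposition. Bounded synthesis~\citep{FS13} finds a smallest controller for one given specification. The memory required by a winning condition over all arenas is computable for Muller conditions~\citep{DJW97} and for all $\omega$-regular conditions~\citep{CO25}. These results concern one objective, and do not cover the limit over its independent copies.

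In complexity theory, the cost of many independent instances is the subject of direct sum problems. Savings are known in communication complexity~\citep{FKNN95} and for branching programs~\citep{Pot17}. For nondeterministic communication, the amortised cost is given by a linear programme~\citep{KKN95}. Our results exclude any effective formula of this kind for the memory of reactive controllers.

The closest undecidability results known to us are those of \citet{Li23} and \citet{KY22} on network coding, conditional independence and matroid representations. The idea of forcing an efficient code to represent an algebraic structure comes from that line of work. Those results concern constraints that hold exactly, or in the limit. Here we need a computable gap between the two outcomes of the reduction.

We obtain this gap from the refutation of the Aldous--Lyons conjecture~\citep{BCLV24,BCV24}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$~\citep{JNVWY20}. To transfer it to controllers we use the theorem of \citet{GGMT25}. The last step of Lemma~\ref{lem:approx} adapts the path-counting proof of the Balog--Szemer\'edi--Gowers theorem~\citep{G98,SSV05}.

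\section{Preliminaries}
\label{sec:preliminaries}

\subsection*{{\bf Linear Temporal Logic and controllers}}

The variables of a formula $\varphi$ are divided into a set $\E$, controlled by the environment, and a set $\Y$, controlled by the system. A trace is a sequence in $(2^{\E\cup\Y})^\omega$, and $\Sigma_\varphi$ is the set of traces that are models of $\varphi$. We only need the temporal operators $\nx$ (at the next step) and $\alw$ (at every step from now on). A formula is \emph{simple} if it has the form $\varphi_0\wedge\alw\psi$, where $\varphi_0$ is propositional and the only temporal operator in $\psi$ is $\nx$, nested at most three deep. Simple formulae express safety properties.

\begin{definition}[Controller]
A Mealy machine consists of a finite set $Q$ of states, an initial state, and a function $Q\times 2^\E\to Q\times 2^\Y$. At each step it reads a valuation of $\E$, emits a valuation of $\Y$, and changes state. It is a \emph{controller} for $\varphi$ if every trace produced in this way is a model of $\varphi$.
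\end{definition}

A formula is realisable if it has a controller. The size of a controller is its number of states, and the binary logarithm of the size measures its memory in bits.

\subsection*{{\bf Independent sets and their memory}}

We use the notion of independence studied by \citet{OHB23}. In their notation it is the equation $(\Sigma_\varphi\res V)\Join(\Sigma_\varphi\res\overline V)=\Sigma_\varphi$, where $\overline V=\Y\setminus V$.

\begin{definition}[Independent set]
A set $V\subseteq\Y$ is \emph{independent} in $\varphi$ if, for any two models that agree on $\E$, the trace that agrees with the first on $\E\cup V$ and with the second on $\overline V$ is also a model.
\end{definition}

From now on, each formula comes with a possibly empty set of environment variables that are declared \emph{shared}. All its other variables are private.

\begin{definition}[Copies, memory and rate]
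Let $\varphi$ be realisable. The formula $\varphi^{[n]}$ is the conjunction of $n$ copies of $\varphi$, each with its own fresh private variables. We write $\mem_\varphi(n)$ for the least size of a controller for $\varphi^{[n]}$, and
\[
\rate(\varphi)=\lim_{n\to\infty}\frac{\log_2\mem_\varphi(n)}{n}.
\]
The formula $\varphi$ is \emph{lossless} if $\mem_\varphi(n)=\mem_\varphi(1)^n$ for every $n\geq1$.
\end{definition}

The set $\Y_j$ of system variables of the $j$th copy is independent in $\varphi^{[n]}$. Running controllers in parallel gives $\mem_\varphi(m+n)\leq\mem_\varphi(m)\,\mem_\varphi(n)$. By Fekete's lemma, the limit above exists and equals the infimum of the sequence. Separate synthesis uses $\log_2\mem_\varphi(1)$ bits per copy, and the difference between this number and the rate is its asymptotic cost. The number $\mem_\varphi(n)$ is computable from $\varphi$ and $n$, by enumerating machines and model checking them.

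\begin{example}
\label{ex:veto}
Let $\E=\{p,q\}$ and $\Y=\{a,b\}$, with no shared variable, and let
\[
\varphi=\alw\neg\bigl((p\leftrightarrow\nx a)\wedge(q\leftrightarrow\nx b)\bigr).
\]
Each output must differ from the preceding input. One state is not enough, because the environment could choose its first input to equal the second output. Two states suffice, by storing $p$. Separate synthesis thus uses eight states for $\varphi^{[3]}$. A joint controller needs only four: it stores a value in $\{0,1\}^2$ that none of the three copies received, and then emits this value for all of them. Hence $\varphi$ is not lossless.
\end{example}

\subsection*{{\bf Subgroup tests and sets of small doubling}}

Let $S$ be a finite set of generators and let $S^{\pm}=S\cup S^{-1}$. A \emph{finite action} is a non-empty finite set $X$ with a permutation $x\mapsto x\cdot s$ for each $s\in S$. This defines $x\cdot w$ for every word $w$ over $S^\pm$. A \emph{test} consists of a finite set $W$ of reduced words and a family $\mathcal D\subseteq 2^W$. A point $x$ is \emph{good} if $\{w\in W\mid x\cdot w=x\}\in\mathcal D$.

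\begin{theorem}[\citealp{BCLV24,BCV24}]
\label{thm:tests}
From a Turing machine $\TM$ one can compute a set $S$, a test $(W,\mathcal D)$ and a rational $\varepsilon\in(0,1)$ such that:
\begin{itemize}
\item[(i)] if $\TM$ halts, then there is a finite action all of whose points are good;
\item[(ii)] if $\TM$ does not halt, then in every finite action the fraction of good points is at most $1-\varepsilon$.
\end{itemize}
\end{theorem}

This is the composition of the reduction from Turing machines to tailored games in the second paper with the reduction from tailored games to subgroup tests in the first. A subgroup test there is a distribution over finitely many tests in our sense, called challenges. To obtain the form above, call a point good when it passes every challenge of positive probability. The fraction of good points is then at most the acceptance probability, and it is $1$ when that probability is $1$.

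For $A\subseteq\F^m$, let $A+A=\{a+b\mid a,b\in A\}$. Our second tool is the polynomial Freiman--Ruzsa theorem.

\begin{theorem}[\citealp{GGMT25}]
\label{thm:pfr}
If $A\subseteq\F^m$ is non-empty and $|A+A|\leq\Delta|A|$, then $A$ is covered by at most $2\Delta^{12}$ cosets of a linear subspace $H$ with $|H|\leq|A|$.
\end{theorem}

\section{The register game underlying the reduction}
\label{sec:game}

Fix a Turing machine $\TM$ and an integer $K\geq2$. Take $S$, $W$, $\mathcal D$ and $\varepsilon$ from Theorem~\ref{thm:tests}, and add to $S$ a spare generator that does not occur in $W$. This affects neither (i) nor (ii). Let $\ell\geq1$ bound the lengths of the words in $W$. Put $h=\lceil 11K/\varepsilon\rceil$ and $R=h\ell$, and let $N$ be the number of words over $S^\pm$ of length at most $R$. Finally, put
\[
z=10^6K|S|N^2,\qquad r=4z+4,\qquad \eta=\frac{1}{3^{r+1}N}.
\]

Each copy in the game works on a graph that looks, near its root, like an action with only good points.

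\begin{definition}[Patch and label]
A \emph{patch} is a set of vertices $\{1,\dots,m\}$, where $K\leq m\leq N$, together with a partial injection $v\mapsto v\cdot s$ for each $s\in S$, whose inverse is written $v\mapsto v\cdot s^{-1}$. The vertex $1$ is the \emph{root}. We require that $1\cdot w$ be defined whenever $|w|\leq R$, and be good whenever $|w|\leq R-\ell$. A \emph{label} is a patch together with a \emph{colour} in $\{1,\dots,N^2\}$.
\end{definition}

Suppose that each of $n$ copies has been given a label. Let $P$ be the disjoint union of their patches, and call its elements \emph{positions}. Let $T_0\subseteq P$ be the set of the $n$ roots. For each colour $c$, let $T_c$ be the set of all positions of the copies of colour $c$. We regard vectors in $\F^P$ as functions on $P$, and write $a*b$ for their pointwise product.

\begin{definition}[Configurations and instructions]
A \emph{configuration} is a tuple $x=(x_1,\dots,x_r)$ of vectors in $\F^P$, called \emph{registers}. For all $i,i',i''\in\{1,\dots,r\}$, $s\in S^\pm$ and $c\in\{0,\dots,N^2\}$, we have the following instructions. Each comes with a condition on configurations $x,y$ and a \emph{data} vector $p\in\F^P$:
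\[
\begin{array}{ll}
\mathtt{add}(i,i',i''): & y_i(v)=x_{i'}(v)+x_{i''}(v),\\
\mathtt{mul}(i,i',i''): & y_i(v)=x_{i'}(v)\,x_{i''}(v),\\
\mathtt{load}(i,c): & y_i(v)=p(v)\ \text{ if } v\in T_c,\\
\mathtt{shift}(i,i',s): & y_i(v)=x_{i'}(v\cdot s)\ \text{ if } v\cdot s\text{ is defined}.
\end{array}
\]
We say that $y$ \emph{follows from $x$ at copy $j$} if, at every position $v$ of that copy, the condition holds and all registers other than the $i$th are unchanged.
\end{definition}

The environment chooses the instruction and the data. The system chooses the values left open by $\mathtt{load}$ and $\mathtt{shift}$, and tries to stay within a small set of configurations.

\begin{definition}[Closed set]
Let $\delta\geq0$. A non-empty set $\Gamma$ of configurations of $n$ labelled copies is \emph{$\delta$-closed} if, for every $x\in\Gamma$, every instruction and every data vector, some $y\in\Gamma$ follows from $x$ at all but at most $\delta n$ copies.
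\end{definition}

\begin{example}
\label{ex:single}
Let $n=1$. Since $\eta<1$, an $\eta$-closed set is $0$-closed. Using $\mathtt{load}$ with the colour of the copy, the environment can write any vector into any register. Thus the only $\eta$-closed set is the set of all configurations, which has at least $2^{Kr}$ elements.
\end{example}

The next lemma shows that, when $\TM$ halts, many copies together need only one bit per register and copy.

\begin{lemma}
\label{lem:complete}
If $\TM$ halts, then there is $n_0\geq1$ such that, for every positive multiple $n$ of $n_0$, some labelling of $n$ copies has a $0$-closed set of size $2^{rn}$.
\end{lemma}

\begin{proof}
Take an action on a set $Y$ with only good points. Let the spare generator act on $Y\times\mathbb Z_K$ by adding $1$ to the second coordinate, and let the other generators act on the first coordinate. All points remain good. Put $n_0=K|Y|$, and let $X$ be a disjoint union of $n/n_0$ such actions.

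Index the copies by the points of $X$. The patch of $j$ is the ball $\{j\cdot w\mid |w|\leq R\}$, rooted at $j$, with the permutations restricted to it. It has at most $N$ vertices, and at least $K$ because of the spare generator. Each ball meets at most $N^2$ balls, itself included. We can therefore colour the copies greedily so that balls of the same colour are disjoint.

Let $f:P\to X$ be the inclusion map on each patch. It is a bijection on $T_0$, it is injective on every $T_c$, and $f(v\cdot s)=f(v)\cdot s$ whenever $v\cdot s$ is defined. Let $\Gamma$ consist of the $2^{rn}$ configurations whose registers have the form $u\circ f$ with $u\in\F^X$. Such vectors are closed under sums and products. They can take arbitrary values on any one set $T_c$. Finally, $u\circ f$ can be shifted by $s$ to $u'\circ f$, where $u'(j)=u(j\cdot s)$. Hence $\Gamma$ is $0$-closed.
\end{proof}

\section{Properties of small closed sets}
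\label{sec:structure}

We now prove a converse to Lemma~\ref{lem:complete} that tolerates errors and $K$ times as many bits. The difficulty is that the system may choose each new register as a function of all the others, so the vectors that occur in $\Gamma$ need not be closed under any operation. The first lemma fixes some registers until fixing two more hardly reduces the options for the next one. The remaining options then form an approximate algebra.

\begin{lemma}
\label{lem:approx}
Let $\Gamma$ be an $\eta$-closed set for $n$ labelled copies, with $|\Gamma|\leq2^{Krn}$ and $2^n\geq r^r$. Put $t=4Kn/z$, so that $t\geq1$. There are non-empty sets $A\subseteq A^+\subseteq\F^P$ such that:
\begin{itemize}
\item[(a)] $|A^+|\leq2^{4Kn}$, $\;|A^+|\leq2^t|A|$, and $|A^++A^+|\leq2^{6t+2}|A^+|$;
\item[(b)] at least $2^{-2t}|A^+|^2$ pairs $(b,b')\in A^+\times A^+$ satisfy $b*b'\in A^+$;
\item[(c)] for $0\leq c\leq N^2$, every function $T_c\to\F$ extends to a vector in $A^+$;
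\item[(d)] for all $b\in A$ and $s\in S^\pm$, some $b'\in A^+$ satisfies $b'(v)=b(v\cdot s)$ wherever $v\cdot s$ is defined.
\end{itemize}
\end{lemma}

\begin{proof}
Call a tuple $\tau$ of vectors \emph{$\lambda$-feasible} if there are $x\in\Gamma$ and a set of at most $\lambda\eta n$ exceptional copies such that each entry of $\tau$ agrees with some register of $x$ outside these copies. Feasibility is preserved by deleting, permuting or repeating entries, and by increasing $\lambda$. Put
\[
C_\lambda(\tau)=\{b\in\F^P\mid(\tau,b)\text{ is $\lambda$-feasible}\}.
\]
If $\tau$ has fewer than $r$ entries, then the following hold.
\begin{itemize}
\item[(F1)] If $(\tau,b,b')$ is $\lambda$-feasible, then $b+b'$ and $b*b'$ belong to $C_{\lambda+1}(\tau)$.
\item[(F2)] If $\tau$ is $\lambda$-feasible, then every function $T_c\to\F$ extends to a vector in $C_{\lambda+1}(\tau)$.
\item[(F3)] If $b\in C_\lambda(\tau)$ and $s\in S^\pm$, then some $b'\in C_{\lambda+1}(\tau)$ satisfies $b'(v)=b(v\cdot s)$ wherever $v\cdot s$ is defined.
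\end{itemize}
In each case, apply the relevant instruction to the witnessing configuration, writing into a register that is not needed for $\tau$. This adds at most $\eta n$ exceptional copies. The new register has the required values outside the exceptional copies, and on those copies we may change it freely.

\medskip
\noindent\emph{Step 1: counting tuples.}
For $0\leq m<r$, let $\lambda_m=3^{r-m}$, and let $c_m$ be the minimum of $|C_{\lambda_m}(\tau)|$ over all $0$-feasible tuples $\tau$ of length $m$. Extending a minimiser by a register of its witnessing configuration shows that $c_0\geq c_1\geq\dots\geq c_{r-1}\geq1$.

A $\lambda$-feasible tuple $\tau$ of length $m$ agrees with a $0$-feasible tuple $\tau'$ outside at most $\lambda\eta n$ copies, and then $C_{\lambda_m}(\tau')\subseteq C_{\lambda+\lambda_m}(\tau)$. Hence
\begin{equation}
\label{eq:extend}
|C_{\lambda+\lambda_m}(\tau)|\geq c_m.
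\end{equation}
Starting from the empty tuple and using $\sum_m\lambda_m<3^{r+1}$, we obtain at least $c_0c_1\cdots c_{r-1}$ tuples of length $r$ that are $3^{r+1}$-feasible.

Such a tuple is determined by a configuration, a register for each entry, a set of at most $n/N$ copies, and the values of the entries on those copies. Therefore
\[
c_0c_1\cdots c_{r-1}\leq2^{Krn}\cdot r^r\cdot2^n\cdot2^{rn}\leq2^{2Krn},
\]
and so $c_{r/2}\leq2^{4Kn}$.

\medskip
\noindent\emph{Step 2: fixing registers.}
The $z$ ratios $c_m/c_{m+2}$, for $m=r/2,\,r/2+2,\dots,r-4$, have product at most $2^{4Kn}$. Choose $m$ for which the ratio is at most $2^t$, and a tuple $\tau$ attaining $c_m$. Put $\kappa=2^{-t}$, $u=\lambda_{m+2}$ and $C=C_{9u}(\tau)$. Then $|C|=c_m\leq2^{4Kn}$. By~\eqref{eq:extend}, repeating entries if necessary, every $\lambda$-feasible extension $\tau'$ of $\tau$ by at most two entries satisfies
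\begin{equation}
\label{eq:plateau}
|C_{\lambda+u}(\tau')|\geq\kappa|C|.
\end{equation}

Let $D=C_u(\tau)$, so that $|D|\geq\kappa|C|$. Call a pair $(g,g')\in C\times C$ \emph{poor} if fewer than $\frac12\kappa^2|D|$ vectors $d\in D$ satisfy $g,g'\in C_{5u}(\tau,d)$. By averaging over $D$, there is $a\in D$ such that at most $\frac12\kappa^2|C|^2$ poor pairs have both entries in $C_{5u}(\tau,a)$. Define
\[
A=C_{2u}(\tau,a),\qquad A^+=C_{4u}(\tau,a).
\]
We have $A\subseteq A^+\subseteq C$, and $|A|\geq\kappa|C|$ by~\eqref{eq:plateau}. This gives the first two inequalities in (a).

For each $b\in A$, the set $C_{3u}(\tau,a,b)\subseteq A^+$ has at least $\kappa|C|$ elements $b'$, and $b*b'\in A^+$ by (F1). This gives (b). Items (c) and (d) follow from (F2) and (F3), applied to $(\tau,a)$.

\medskip
\noindent\emph{Step 3: small doubling.}
Let $b,b'\in A^+$. By~\eqref{eq:plateau} and the choice of $a$, at least $\frac12\kappa^2|C|^2$ pairs
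\[
(g,g')\in C_{5u}(\tau,a,b)\times C_{5u}(\tau,a,b')
\]
are not poor. Each of them has at least $\frac12\kappa^3|C|$ vectors $d$ with $g,g'\in C_{5u}(\tau,d)$. By (F1), the four terms on the right of
\[
b+b'=(b+g)+(g+d)+(d+g')+(g'+b')
\]
lie in $C_{5u+1}(\tau)\subseteq C$. For fixed $b$ and $b'$, these terms determine $g$, $d$ and $g'$. Every element of $A^++A^+$ is thus the sum of at least $\frac14\kappa^5|C|^3$ quadruples from $C$. Consequently
\[
|A^++A^+|\leq4\kappa^{-5}|C|\leq4\kappa^{-6}|A^+|.\qedhere
\]
\end{proof}

Theorem~\ref{thm:pfr} will replace $A^+$ by a linear subspace. If a linear map over $\F$ preserves pointwise products, then each row of its matrix has at most one non-zero entry. The next lemma shows that this remains true, up to a matrix of small rank, when products are preserved only with exponentially small probability.

\begin{lemma}
\label{lem:matrix}
Let $G$ be a matrix over $\F$ with rows indexed by $P$ and columns indexed by a set $I$, and let $\alpha,\beta,\gamma\in\F^P$. Suppose that
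\begin{equation}
\label{eq:mult}
(Gx+\alpha)*(Gy+\beta)=G(x*y)+\gamma
\end{equation}
holds with probability at least $2^{-\rho}$ for independent uniform $x,y\in\F^I$. Then $G=G'+G''$, where each row of $G'$ has at most one non-zero entry and $G''$ has rank at most $9\rho$.
\end{lemma}

\begin{proof}
Choose a largest, possibly empty, set $J$ of rows for which there are disjoint sets $I_1,I_2\subseteq I$ such that the submatrices $G_1=G[J,I_1]$ and $G_2=G[J,I_2]$ are square and invertible. We first bound $|J|$.

For fixed $y$, the rows $J$ of~\eqref{eq:mult} form an affine system in $x$. Its coefficient matrix on the columns $I_1$ is
\[
M_y=\mathrm{diag}(e)\,G_1+G_1\,\mathrm{diag}(y|_{I_1}),\qquad\text{where } e=(Gy+\beta)|_J.
\]
The system holds with probability at most $2^{-\mathrm{rank}\,M_y}$, which is the probability that $M_y\xi=0$ for a uniform $\xi\in\F^{I_1}$.

Now fix $\xi$ and the coordinates of $y$ outside $I_2$. Since $G_2$ is invertible, $e$ is still uniform in $\F^J$. The equation $M_y\xi=0$ prescribes the vector $e*(G_1\xi)$. It therefore holds with probability at most $2^{-|G_1\xi|}$, where $|\cdot|$ counts non-zero entries. As $G_1\xi$ is uniform in $\F^J$, the average of this bound over $\xi$ is $(3/4)^{|J|}$. Hence $2^{-\rho}\leq(3/4)^{|J|}$, and $|J|\leq3\rho$.

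Let $U$ be the span of the rows in $J$, and let $g$ be a row with index outside $J$. For $i=1,2$, let $g_i$ be the unique vector in $g+U$ that vanishes on $I_i$. Suppose that both $g_1$ and $g_2$ have at least two non-zero entries outside $I_1\cup I_2$. Then there are distinct columns $i_1,i_2\notin I_1\cup I_2$ with $g_1(i_1)=g_2(i_2)=1$. Add the row $g$ to $J$, the column $i_1$ to $I_1$, and the column $i_2$ to $I_2$. Row operations make both enlarged submatrices block triangular with invertible diagonal blocks. This contradicts the choice of $J$.

Let $U'$ be spanned by $U$ and the unit vectors indexed by $I_1\cup I_2$. We have shown that every row of $G$ is the sum of a vector with at most one non-zero entry and a vector in $U'$. Since $\dim U'\leq3|J|\leq9\rho$, the lemma follows.
\end{proof}

For a surjection $f:P\to X$, let $\mathcal A_f=\{u\circ f\mid u\in\F^X\}$. These are the spaces used in Lemma~\ref{lem:complete}. We can now show that $A^+$ is close to one of them.

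\begin{lemma}
\label{lem:partition}
Let $A^+$ and $t$ be as in Lemma~\ref{lem:approx}, and put $t'=3000t$. There is a surjection $f:P\to X$ such that $2^{|X|}\leq2|A^+|$ and $A^+$ is covered by at most $2^{t'}$ cosets of $\mathcal A_f$.
\end{lemma}

\begin{proof}
By (a) and Theorem~\ref{thm:pfr}, the set $A^+$ is covered by at most $2^{72t+25}\leq2^{97t}$ cosets of a subspace $H$ with $|H|\leq|A^+|$. Choose $I\subseteq P$ such that restriction to $I$ is a bijection $H\to\F^I$, and let $G$ be the matrix of its inverse. Every coset of $H$ has a representative that vanishes on $I$.

By (b) and the pigeonhole principle, there are three such representatives $\alpha,\beta,\gamma$ for which
\[
(Gx+\alpha)*(Gy+\beta)\in\gamma+H
\]
holds for at least $2^{-293t}|H|^2$ pairs $(x,y)$. The restriction of this product to $I$ is $x*y$, so these pairs satisfy~\eqref{eq:mult}. Lemma~\ref{lem:matrix} gives $G=G'+G''$ with $\mathrm{rank}\,G''\leq2637t$.

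Let $f(v)$ be the column of the non-zero entry in row $v$ of $G'$, or a new symbol if that row is zero. Put $X=f(P)$. Then $|X|\leq|I|+1$, so $2^{|X|}\leq2|A^+|$. The image of $G'$ lies in $\mathcal A_f$, so $H$ is covered by at most $2^{2637t}$ cosets of $\mathcal A_f$. The claim follows because $97+2637\leq3000$.
\end{proof}

It remains to show that $f$ glues most of the patches into an action.

\begin{lemma}
\label{lem:sound}
If some labelling of $n\geq1$ copies has an $\eta$-closed set of size at most $2^{Krn}$, then $\TM$ halts.
\end{lemma}

\begin{proof}
If $\Gamma$ is $\eta$-closed for $n$ copies, then its Cartesian power $\Gamma^m$ is $\eta$-closed for $mn$ copies with the labels repeated. We may therefore assume that $2^n\geq r^r$. Take $A$, $A^+$ and $f:P\to X$ from Lemmas~\ref{lem:approx} and~\ref{lem:partition}. Note that $|X|\leq4Kn+1\leq5Kn$.

\medskip
\noindent\emph{Step 1: $f$ is almost injective on each $T_c$.}
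By (c) and the covering of $A^+$, we have $2^{|T_c|}\leq2^{t'}2^{|f(T_c)|}$. Hence at most $2t'$ positions of $T_c$ share their image with another position of $T_c$. We say that these positions \emph{collide}.

\medskip
\noindent\emph{Step 2: $f$ almost respects the generators.}
Fix $s\in S^\pm$. Form a graph on $X$ by joining $f(v\cdot s)$ and $f(v'\cdot s)$ whenever both are defined, they are distinct, and $f(v)=f(v')$.

For each $b\in A$ choose $b'$ as in (d). Write $b=u\circ f+\alpha$ and $b'=u'\circ f+\beta$, using fixed representatives of the cosets that cover $A^+$. Some pair $(\alpha,\beta)$ occurs for at least
\[
2^{-2t'}|A|\geq2^{|X|-1-t-2t'}\geq2^{|X|-3t'}
\]
vectors $b$, and hence for that many vectors $u$. Let $(u_0,u_0')$ come from one of them. For all of them,
\[
(u+u_0)(f(v\cdot s))=(u'+u_0')(f(v))\quad\text{wherever $v\cdot s$ is defined.}
\]
Thus each $u+u_0$ is constant on the connected components of the graph. There must be at least $|X|-3t'$ components, so at most $6t'$ vertices are not isolated. Call a point of $X$ \emph{ambiguous} if it is not isolated in the graph of some $s\in S^\pm$. There are at most $12|S|t'$ ambiguous points.

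\medskip
\noindent\emph{Step 3: gluing the patches.}
Call a copy \emph{clean} if none of its positions collides or has an ambiguous image. The sets $T_1,\dots,T_{N^2}$ cover $P$, and $f$ is injective on the non-colliding positions of each of them. The number of copies that are not clean is therefore at most
\[
2t'(N^2+1)+12|S|t'N^2\leq16|S|N^2t'\leq n/2,
\]
by the choice of $z$.

The map $f$ is injective on each clean patch, and also on the set of clean roots. For every position $v$ of a clean copy at which $v\cdot s$ is defined, set
\[
f(v)\cdot s=f(v\cdot s).
\]
This is well defined, since $f(v\cdot s)$ is not ambiguous. The partial maps obtained for $s$ and $s^{-1}$ are inverse to each other, so they are partial injections of $X$.

\medskip
\noindent\emph{Step 4: cutting at a thin layer.}
For $0\leq i\leq h$, let $X_i$ be the set of points $f(v\cdot w)$, where $v$ is a clean root and $|w|\leq i\ell$. These sets increase with $i$, and $|X_0|\geq n/2$. For some $i<h$ we have
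\[
|X_{i+1}\setminus X_i|\leq\frac{5Kn}{h}<\frac{\varepsilon n}{2}\leq\varepsilon|X_{i+1}|.
\]
For each $s\in S$, restrict its partial injection to arguments and values in $X_{i+1}$, and extend the result to a permutation of $X_{i+1}$. This gives a finite action.

A point of $X_i$ has the form $f(v)$, where $v$ is reached from a clean root by a word of length at most $i\ell\leq R-\ell$. In particular, $v$ is good in its patch. For $w\in W$, the path from $v$ along $w$ is mapped into $X_{i+1}$, so $f(v)\cdot w=f(v\cdot w)$ in the new action. Since $f$ is injective on the patch, $w$ fixes $f(v)$ if and only if it fixes $v$. Thus every point of $X_i$ is good. The fraction of good points exceeds $1-\varepsilon$, and $\TM$ halts by Theorem~\ref{thm:tests}.
\end{proof}

\section{Specifications whose memory cost is uncomputable}
\label{sec:formula}

We translate the game into a simple formula $\varphi$. There are two variants. In the \emph{shared} variant, one environment variable $\req$ is shared, and we put $B=0$. In the \emph{disjoint} variant, no variable is shared, and we put $B=LKr/\eta$. Here $L$ is the number of instructions, which we list as $\iota_0,\dots,\iota_{L-1}$. In both variants, put
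\[
k=B+Kr.
\]

Each copy may either play the game or perform a plain task that costs $k$ bits. In the game, the instructions are offered in cyclic order, and $\req$ says which of them are to be executed. If $\req$ is private, the environment can send different requests to different copies, which would prevent them from sharing memory. We therefore let a copy overrule its request, at a price in memory. The prices cancel when requests conflict, and add up when requests agree.

\subsection*{{\bf The formula}}

The environment variables are $\req$, $p_1,\dots,p_N$ and $q_1,\dots,q_{k+B}$. The system variables are $e_1$, $e_2$, $\go$, $\flag$ and $o_1,\dots,o_{k+B}$, together with three groups of variables. These encode a clock value in $\mathbb Z_{4L}$, a label, and $r$ registers of $N$ bits each. For a patch with $m$ vertices, the game uses the first $m$ bits of each register, and its data are $p_1,\dots,p_m$. \emph{Round} $\nu\geq0$ consists of the steps $4\nu,\dots,4\nu+3$.

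The formula states that $e_1$ and $e_2$ never change. Their values select one of three modes.

In \emph{delay mode}, both are false. All system variables must be false at step $0$, and $\alw(q_i\leftrightarrow\nx o_i)$ must hold for $1\leq i\leq k$.

In \emph{idle mode}, both are true, and $\alw\neg\req$ must hold. No controller can use this mode. Its only purpose is to make the independent sets minimal.

In \emph{game mode}, exactly one of them is true, and the following must hold.
\begin{enumerate}
\item[(G1)] The clock shows the current step modulo $4L$. The label variables encode a label and never change.
\item[(G2)] If $\go$ is true at a step $4\nu>0$, then the registers follow from their previous values by the instruction $\iota_{\nu\bmod L}$, with the current data. At all other positive steps they keep their previous values.
\item[(G3)] If $\go$ and $\req$ differ at step $4\nu$, then $\flag$ is true at that step. In the shared variant, $\flag$ is always false.
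\item[(G4)] According to the values at step $4\nu$, let
\[
(b_1,b_2)=\begin{cases}
(B,B)&\text{if }\neg\flag,\\
(2B,0)&\text{if }\flag\wedge\req,\\
(0,2B)&\text{if }\flag\wedge\neg\req.
\end{cases}
\]
For $i=1,2$, the values of $q_1,\dots,q_{b_i}$ at step $4\nu+i$ are repeated on $o_1,\dots,o_{b_i}$ at the following step.
\end{enumerate}

The clock identifies both the step within a round and the instruction on offer. Apart from the initial conditions, each requirement is thus a Boolean condition on four consecutive steps. Hence $\varphi$ is simple, and it can be computed from $\TM$ and $K$. Delay mode is realised by storing the latest values of $q_1,\dots,q_k$, initially all false. Therefore
\begin{equation}
\label{eq:delay}
\mem_\varphi(n)\leq2^{kn}\quad\text{for every }n\geq1.
\end{equation}

\begin{lemma}
\label{lem:minimal}
The minimal non-empty independent sets of $\varphi^{[n]}$ are exactly $\Y_1,\dots,\Y_n$.
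\end{lemma}

\begin{proof}
Each $\Y_j$ is independent, so it suffices to show that no independent set $V$ splits one of them. Keep all environment variables false forever. Making all system variables false forever gives a model, and so does making them all true. By independence, the two constant traces in which exactly $V$, or exactly $\overline V$, is true are also models.

Suppose that $V$ splits $\Y_j$. If it separates the variables $e_1,e_2$ of copy $j$, then that copy is in game mode with a constant clock, contrary to (G1). Otherwise, one of the two traces puts copy $j$ in delay mode with one of its system variables true at step $0$. This is also impossible.
\end{proof}

\subsection*{{\bf Correctness of the reduction}}

We first build a small controller when $\TM$ halts.

\begin{lemma}
\label{lem:upper}
If $\TM$ halts, then $\rate(\varphi)\leq r$ in the shared variant, and $\rate(\varphi)\leq B+r+2$ in the disjoint variant.
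\end{lemma}

\begin{proof}
Take $n_0$ from Lemma~\ref{lem:complete}. Given $n\geq n_0$, let $n'$ be the largest multiple of $n_0$ not exceeding $n$. The controller puts $n'$ copies in game mode, with the labels from that lemma, and the others in delay mode. It stores one clock and an element of the $0$-closed set. Together with the delay copies, this takes at most $4L\cdot2^{rn'}\cdot2^{kn_0}$ states. As long as all game copies have the same value of $\go$, it can satisfy (G2) within the closed set. In the shared variant it sets $\go=\req$, and we are done.

In the disjoint variant, at step $4\nu$ the controller sets every $\go$ to a majority value of $\req$ among the game copies. Suppose that $\mu$ copies are in the minority. It raises $\flag$ in these copies and in $\mu$ copies of the majority, which satisfies (G3). Equally many flagged copies have $\req$ true and $\req$ false. Hence both the sum of the numbers $b_1$ and the sum of the numbers $b_2$ equal $Bn'$. To satisfy (G4), it suffices to store the two bits $\flag$ and $\req$ of each copy, and to use one buffer of $Bn'$ bits twice in each round. This multiplies the number of states by $2^{(B+2)n'}$.
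\end{proof}

Conversely, any improvement on~\eqref{eq:delay} yields a small closed set.

\begin{lemma}
\label{lem:lower}
In either variant, suppose that $\varphi^{[n]}$ has a controller with fewer than $2^{kn}$ states. Then, for some $n'$ with $1\leq n'\leq n$, a labelling of $n'$ copies has an $\eta$-closed set of size less than $2^{Krn'}$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of states, and fix the input at step $0$ to be all false. This determines the modes and the labels. No copy is idle, because the environment can make $\req$ true later. Let $n'$ be the number of copies in game mode.

Call an input history \emph{unanimous} if it starts with the fixed input and gives all copies the same value of $\req$ at each step. Let $\Gamma$ be the set of configurations of the game copies that occur at the first step of a round in a unanimous history.

Consider such a history, ending at step $4\nu$ with configuration $x$, and suppose that $\mu$ game copies raise $\flag$ at that step. If $\req$ is true, look at step $4\nu+1$. Otherwise, extend the history by one input and look at step $4\nu+2$. By (G4) and the definition of delay mode, the number of input bits of this step that must be repeated at the following step is
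\[
k(n-n')+B(n'+\mu).
\]
Different values of these bits lead to different states, since the states must give different outputs on the all-false input. By (G2), that output also displays $x$. The states obtained from different configurations are therefore distinct as well. Using $|Q|<2^{kn}$ and $k=B+Kr$, we obtain
\[
B\mu<Krn'\qquad\text{and}\qquad|\Gamma|<2^{Krn'}.
\]
In particular, $n'\geq1$. In the disjoint variant, the first inequality gives $\mu\leq\eta n'/L$. The same bound holds in the shared variant, where $\mu=0$.

To see that $\Gamma$ is $\eta$-closed, take $x\in\Gamma$, an instruction $\iota$ and a data vector. Start from a unanimous history that produces $x$. One of the next $L$ rounds offers $\iota$. Keep $\req$ false until the first step of that round, and at that step make it true and supply the data. Let $y\in\Gamma$ be the resulting configuration. At most $\eta n'$ copies raise $\flag$ at the first step of any of these rounds. By (G2) and (G3), $y$ follows from $x$ at all other copies.
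\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
From a Turing machine $\TM$ and an integer $K\geq2$ one can compute, for each of the cases (a) and (b) below, a realisable simple formula $\varphi$ and an integer $k\geq1$ with the following properties. The minimal non-empty independent sets of $\varphi^{[n]}$ are $\Y_1,\dots,\Y_n$, and $\mem_\varphi(1)=2^k$. If $\TM$ does not halt, then
\[
\mem_\varphi(n)=2^{kn}\quad\text{for every }n\geq1.
\]
Moreover:
\begin{itemize}
\item[(a)] $\varphi$ has no shared variable, and $\rate(\varphi)\leq k-K$ if $\TM$ halts;
\item[(b)] $\varphi$ has one shared environment variable, and $\rate(\varphi)\leq k/K$ if $\TM$ halts.
\end{itemize}
\end{theorem}

\begin{proof}
Use the disjoint variant for (a) and the shared variant for (b). Lemma~\ref{lem:minimal} identifies the independent sets. The bound~\eqref{eq:delay} is tight for $n=1$ by Lemma~\ref{lem:lower} and Example~\ref{ex:single}. If $\TM$ does not halt, it is tight for every $n$ by Lemmas~\ref{lem:lower} and~\ref{lem:sound}.

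If $\TM$ halts, apply Lemma~\ref{lem:upper}. In the disjoint variant we have $k-(B+r+2)=(K-1)r-2\geq K$. In the shared variant we have $r=k/K$.
\end{proof}

\begin{corollary}
\label{cor:undecidable}
The following hold for realisable simple formulae.
\begin{itemize}
\item[(i)] Deciding whether a formula is lossless is $\Pi^0_1$-complete, even with no shared variable.
\item[(ii)] No algorithm approximates the rate within a fixed additive error, even with no shared variable.
\item[(iii)] No algorithm approximates the rate within a fixed factor, even with only one shared variable.
\end{itemize}
\end{corollary}

\begin{proof}
Losslessness is in $\Pi^0_1$ because $\mem_\varphi(n)$ is computable. The formula of Theorem~\ref{thm:main}(a) is lossless exactly when $\TM$ does not halt, which proves (i). An approximation with additive error $c$ would decide halting by (a), taking $K>2c$. An approximation within a factor $c$ would decide halting by (b), taking $K>c^2$.
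\end{proof}

A natural compromise is to synthesise the independent sets in groups of bounded size. The last corollary shows that no computable group size is sufficient.

\begin{corollary}
For every $K\geq2$ and every computable function $g$ from formulae to positive integers, there is a realisable simple formula $\varphi$, with one shared variable and $\mem_\varphi(1)>1$, such that
\[
\mem_\varphi(n)=\mem_\varphi(1)^n\quad\text{for all }n\leq g(\varphi),
\]
and yet $\rate(\varphi)\leq\frac1K\log_2\mem_\varphi(1)$.
\end{corollary}

\begin{proof}
The displayed equalities can be checked effectively. They hold for the formula of Theorem~\ref{thm:main}(b) whenever $\TM$ does not halt. Since halting is undecidable, they must also hold for some machine that halts. Its formula has the required rate.
\end{proof}

\section{Conclusion}

We have shown that the asymptotic memory cost of separating independent variable sets cannot be computed, although the sets themselves can be found with a model checker. Strengthening independence from traces to winning strategies does not avoid this. A winning strategy for $\varphi^{[n]}$ is just a tuple of winning strategies for its conjuncts, each allowed to read all inputs, so the sets $\Y_j$ are independent in that sense too. In Theorem~\ref{thm:main}(a), the conjuncts have no variable in common. Their only interaction is through the state of the controller.

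The results concern the number of states, and do not bound the combinational logic of an implementation. They are also worst-case results. The formulae in the reduction are very large, and the cost may well be computable for restricted classes that occur in practice.

Two questions remain. The first is whether the rate can be approximated within a constant factor when no variable is shared. Our removal of the last shared variable adds $B$ bits per copy, which preserves the additive gap but not the ratio. The second is whether a single formula can have a rate that is an uncomputable real number. Every rate is the infimum of a computable sequence, and it would be interesting to know which such numbers occur.

\end{document}
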